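# A Universal Cauchy Law for Randomly Aggregated Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ noisy equations $y=X\theta^*+\omega$ in $D$ unknowns, the RAWLS method of Lindenbaum and Steinerberger solves many subsystems and averages the solutions. What is this average when the subsystems are square? For a random sign matrix it identifies $\theta^*$ as $N\to\infty$. For a Gaussian matrix it is no better than a single solution. We show that the Gaussian behavior is universal among smooth entry distributions: as $D\to\infty$, the squared error divided by $D$ converges in law to $1/\chi_1^2$, uniformly in the number of equations, the subsets and their weights. The proof also gives an invariance principle for the Pillai–Meng theorem on averages of ratios, with an error bound that does not depend on the number of ratios or on their correlations.

## 1. Introduction

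Let $X\in\mathbb R^{N\times D}$ be known and let $y=X\theta^*+\omega$. Lindenbaum and Steinerberger [1] estimate the support of $\theta^*$ from the unweighted average of least squares solutions over subsets of $n$ equations. They prove an error bound for Gaussian $X$ and $n<0.9D$, and they test the method on both Gaussian and sign matrices. They illustrate the breakdown near $n=D$ by an experiment with $N=D$, where the subsets nearly coincide. For larger $N$ there are $\binom ND$ square systems to average. Does averaging then repair the breakdown, and does the answer depend on the entries of $X$?

The risk of such averages is well understood when $n/D$ has a limit other than 1 [2, 3, 4, 5]. It is the same for all standardized entry distributions with $4+\varepsilon$ moments. When $N/D$ has a limit larger than 1, the formula for the average over all subsets extends continuously through $n/D=1$, with value $D/(N-D)$. For a *single* square system, asymptotically Cauchy coordinates are known from work of Girko [6] and Nguyen and Vu [7].

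The closest result for many dependent terms is a theorem of Pillai and Meng [9], conjectured by Drton and Xiao [8]: convex combinations of certain Gaussian ratios are exactly Cauchy. That theorem and its extensions [10, 11, 12] rest on an exact rotational symmetry. The approximation of Liu and Xie [13] concerns the far tail and assumes pairwise normality.

We determine the law of the RAWLS error at $n=D$ with no symmetry assumption, with two moments, and with no restriction on the number of subsets. The main step shows that a bounded number of randomly drawn terms determines the law of the whole average to any prescribed accuracy.

Section 2 explains the idea and states the results on RAWLS. Section 3 states the invariance principle, and Section 4 contains the proofs.

## 2. The Idea and the Main Result

### 2.1. The Idea.

Let $N\ge D$, and let $w_A\geq 0$ be deterministic weights with sum 1, indexed by the $D$-element subsets of $\{1,\dots,N\}$. If the submatrices $X_A$ are invertible, the error of the average is

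$$\Delta=\sum_A w_AX_A^{-1}y_A-\theta^*=\sum_A w_A\Delta_A,\qquad \Delta_A=X_A^{-1}\omega_A .$$

Fix a unit vector $u\in\mathbb R^D$ and write $X=xu^T+X^\perp$ with $x=Xu$. Let $a_A\in\mathbb R^N$ be a unit vector, chosen as a function of $X^\perp$, that is supported on $A$ and orthogonal to the columns of $X^\perp$. Pairing $X_A\Delta_A=\omega_A$ with $a_A$ gives

$$\langle u,\Delta\rangle=\sum_A w_A\frac{\langle a_A,\omega\rangle}{\langle a_A,x\rangle}. \tag{1}$$

**Theorem (Pillai and Meng [9]).** *Let $p,q\in\mathbb R^M$ be independent $\mathcal N(0,\Gamma)$ vectors, where $\Gamma$ is positive semidefinite with positive diagonal. If $w_j\ge0$ and $\sum_j w_j=1$, then $\sum_j w_jq_j/p_j$ is standard Cauchy.*

This immediately settles the case of standard Gaussian $X$ and $\omega$. Conditioning on $X^\perp$ shows that (1) is standard Cauchy for every $u$, so averaging does not change the law of the error.

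Sign matrices behave in the opposite way. Fix $D$, let the noise be i.i.d. and centered with finite variance, and use the minimum norm solution $X_A^+y_A$ as in [1]. There are finitely many possible $X_A$, so this solution is square integrable. By the law of large numbers for U-statistics, the average over all subsets converges to $\mathbb E[X_A^+X_A]\theta^*$ as $N\to\infty$. By symmetry the limit is a positive multiple of $\theta^*$.

Thus moments cannot decide the question. A sum like (1) with $M$ equal weights is sensitive to denominators of size $1/M$, far below the resolution of the central limit theorem.

We get around this by replacing $x$ with $x-z\omega$ for complex $z$. At $z=i\eta$ the ratios have variance $O(1/\eta)$, so a random sample of $m\gg1/\eta$ terms approximates the full sum. That sample involves only an $m$-dimensional projection of $x$. If $x$ has a smooth law, the law of the sample mean hardly changes when $z$ returns from $i\eta$ to $0$, provided $\eta\ll m^{-1/2}$. Both requirements hold in the window

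$$m^{-1}\ll\eta\ll m^{-1/2}.$$

Samples of sizes $m$ and $2m$ therefore have nearly the same law, and the errors turn out to be summable under repeated doubling.

The connection between the Cauchy law and analytic self-maps of the upper half-plane is classical; see Pitman and Williams [14] and, for random maps, Aizenman and Warzel [15]. Sampling from a convex combination is Maurey's method [16]. The new point is that sampling also reduces the cost of the perturbation, so the two steps can be iterated.

### 2.2. The Result.

We fix two distributions with mean 0 and variance 1. The entries of $X$ are i.i.d. from the first, and the entries of $\omega$ are i.i.d. from the second, independently of $X$. The noise distribution is otherwise arbitrary. The entries of $X$ have a density

$$e^{-V},\qquad V\in C^2(\mathbb R),\qquad V''\le L. \tag{2}$$

No convexity is required. After normalization, (2) covers the logistic law, Student laws with more than two degrees of freedom, and every finite variance law convolved with a Gaussian, however narrow.

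We write $\Delta(\ell)$ for the coordinates of $\Delta$, and $g_0,g_1,\dots$ for independent standard Gaussians.

**Theorem 1.** *Let $D\to\infty$, and let $N\ge D$ and the weights depend on $D$ in any way. Then, for every fixed $r$,*

$$\frac{\|\Delta\|^2}{D}\ \xrightarrow{\ d\ }\ \frac1{g_0^2}\qquad\text{and}\qquad \big(\Delta(1),\dots,\Delta(r)\big)\ \xrightarrow{\ d\ }\ \frac{(g_1,\dots,g_r)}{|g_0|}.$$

In fixed dimension the limit is still Cauchy, but its scale depends on the two distributions.

**Theorem 2.** *Fix $D$ and a unit vector $u$, and give all subsets equal weight. As $N\to\infty$, $\langle u,\Delta\rangle$ converges to a centered Cauchy law with scale*

$$\gamma(u)=\pi\,\mathbb E\big[\,|\langle a_A,\omega\rangle|\,f_A(0)\big]>0,$$

*where $A$ is any one subset and $f_A$ is the conditional density of $\langle a_A,x\rangle$ given $X^\perp$.*

We add four comments.

1. The convergence in Theorem 1 is uniform in $N$ and the weights. It therefore also holds for random weights independent of the data, which includes the random subsets of [1].

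2. The continuous risk formulas mentioned in the Introduction, and the equivalence with ridge regression in [4, 5], do not extend to $n=D$ for any design satisfying (2). They would predict a bounded squared error, while the true one is of order $D$.

3. Reading off the support fails too. Let $\theta^*\in\{-1,0,1\}^D$ have $k\ge1$ nonzero entries, with $D-k\to\infty$. The probability that the $k$ entries of $\theta^*+\Delta$ of largest modulus form the support tends to 0, whatever $N$ is. To see this, use Theorem 1 and exchangeability to compare one coordinate on the support with $r-1$ coordinates off it, and then let $r\to\infty$.

4. It matters that the weights ignore $X$. By an identity of Jacobi, weights proportional to $\det(X_A)^2$ produce the least squares solution of the full system.

### 2.3. Open Problems.

We do not know whether a bounded density can replace (2). The uniform distribution is a natural test case. For sign matrices, it would be interesting to know how fast $N$ must grow with $D$ before averaging square systems begins to work. The exponents $1/34$ and $1/6$ below are unlikely to be optimal.

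## 3. Averages of Ratios

### 3.1. The Setting.

The argument applies to general sums of the form (1). Let $a_1,\dots,a_M\in\mathbb R^N$ be unit vectors, let $w_j\ge0$ have sum 1, and put

$$S=\sum_{j=1}^M w_j\frac{\langle a_j,\omega\rangle}{\langle a_j,x\rangle},\qquad \varepsilon=\sum_{j=1}^M w_j\|a_j\|_{\ell^3}^3\le 1. \tag{3}$$

The number $\varepsilon$ is the average Berry–Esseen parameter of the linear forms. Recall that the Fisher information of a locally absolutely continuous density $f$ is $\int f'^2/f$.

### 3.2. An Invariance Principle.

**Theorem 3.** *Suppose the $2N$ coordinates of $x$ and $\omega$ are independent, with mean 0, variance 1 and third absolute moment at most $\beta$. Suppose each coordinate of $x$ has Fisher information at most $I$. Then, for all $\xi\in\mathbb R$,*

$$\big|\mathbb Ee^{i\xi S}-e^{-|\xi|}\big|\le C(I,\beta)\,(1+|\xi|)^3\,\varepsilon^{1/34}.$$

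The bound involves neither $M$, nor $N$, nor the angles between the $a_j$. The Cauchy law of Pillai and Meng thus persists approximately without rotational symmetry, as soon as the coefficient vectors are spread out on average.

The smoothness assumption cannot be dropped. Let $x,\omega$ be independent sign vectors, and let the $a_j$ be normalized indicators of disjoint blocks of odd length $d$, with equal weights. Then $\varepsilon=d^{-1/2}$. The ratios are independent, bounded and centered, so $S\to0$ as $M\to\infty$.

## 4. Proof of the Theorems

### 4.1. Setup.

We first collect standard consequences of smoothness.

**Lemma 1.**

*(a) Let $x\in\mathbb R^N$ have independent coordinates with Fisher information at most $I$. For measurable $F$ with $|F|\le1$,*

$$|\mathbb EF(x+v)-\mathbb EF(x)|\le\sqrt I\,\|v\|.$$

*For every unit vector $a$, the variable $\langle a,x\rangle$ has a continuous density bounded by $\sqrt I/2$.*

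*(b) Let $e^{-W}$ be a probability density on $\mathbb R^d$, where $W\in C^2$ and $\nabla^2W\preceq L\cdot\mathrm{Id}$. Then $e^{-W}\le(L/2\pi)^{d/2}$. If $d=1$, its Fisher information is at most $L$.*

*Proof.* (a) Let $f=\prod_b f_b$ be the joint density. The variables $(f_b'/f_b)(x_b)$ are independent and centered, with variance at most $I$. Hence

$$\|f(\cdot-v)-f\|_{L^1}\le\|\partial_vf\|_{L^1}=\mathbb E\Big|\sum_b v_b\frac{f_b'}{f_b}(x_b)\Big|\le\sqrt I\,\|v\|.$$

The density of $\langle a,x\rangle$ is a marginal of $f$, so its derivative has $L^1$ norm at most $\|\partial_af\|_{L^1}\le\sqrt I$. It is therefore continuous and at most $\sqrt I/2$.

(b) By Taylor's formula, for every $t\in\mathbb R^d$,

$$1=\int e^{-W(t+s)}ds\ge e^{-W(t)}\int e^{-\langle\nabla W(t),s\rangle-L\|s\|^2/2}ds\ge e^{-W(t)}(2\pi/L)^{d/2}.$$

For $d=1$, take a smooth compactly supported $0\le\chi\le1$ and put $J=\int\chi^2W'^2e^{-W}$. Integration by parts and Cauchy–Schwarz give

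$$J=\int(\chi^2W''+2\chi\chi'W')e^{-W}\le L+2\|\chi'\|_\infty\sqrt J .$$

Now let $\chi\uparrow1$ with $\|\chi'\|_\infty\to0$. $\square$

A vector with independent coordinates as in (2) satisfies the hypothesis of (b). So do its conditional densities on the translates of any fixed subspace.

### 4.2. A Single System.

We need to know that one solution does not concentrate on a few coordinates. The projection argument follows an idea of Tao and Vu [17]. Sharper estimates for subgaussian entries are in [7].

**Lemma 2.**

*(a) Let $Y$ be a $d\times d$ matrix with i.i.d. entries distributed as those of $X$. Let $h$ be an independent vector with i.i.d. entries from a fixed law of mean 0 and variance 1, and let $z=Y^{-1}h$. For every $\delta>0$,*

$$\lim_{T\to\infty}\ \sup_{d\ge3}\ \mathbb P\Big(\frac1d\sum_{\ell=1}^d(z_\ell^2-T)_+>\delta\Big)=0.$$

*(b) Let $a\in\mathbb R^D$ be a unit vector orthogonal to $D-1$ specified columns of $X_A$. Then $\|a\|_{\ell^\infty}\to0$ in probability as $D\to\infty$.*

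*Proof.* Let $Y_1,\dots,Y_d$ be the columns of $Y$. Fix $\ell\ge3$, and let $P$ project onto the orthogonal complement of the columns other than $Y_1,Y_2,Y_\ell$. It has rank 3 almost surely, and $Ph=z_1PY_1+z_2PY_2+z_\ell PY_\ell$. By Cauchy–Schwarz,

$$z_\ell^2\le(1+z_1^2+z_2^2)R_\ell,\qquad R_\ell=\frac{\|Ph\|^2+\|PY_1\|^2+\|PY_2\|^2}{\|PY_\ell\|^2}. \tag{4}$$

We claim that the $R_\ell$ are uniformly integrable over all $\ell$ and $d$. Condition on $P$, which makes numerator and denominator independent.

The numerator is a sum of nine squares of linear forms with unit coefficient vectors. Split each entry into a bounded centered part and a centered part of small variance. Each form then splits into a part with bounded fourth moment and a part of small variance, so its square is uniformly integrable.

By Lemma 1(b), $PY_\ell$ has a bounded density in a three-dimensional space. Hence $\mathbb E\|PY_\ell\|^{-5/2}\le C(L)$. Both estimates are uniform in $P$. Products of independent, uniformly integrable factors are uniformly integrable, which proves the claim.

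For (a), write $z_1=\langle \nu,h\rangle/\langle \nu,Y_1\rangle$, where $\nu$ is a unit normal to the other columns. By Lemma 1 this is tight in $d$, and so is $z_2$. On the event $1+z_1^2+z_2^2\le K$, and for $T>K$, the average in (a) is at most $d^{-1}\sum_{\ell\ge3}(KR_\ell-T)_+$. The mean of this bound tends to 0 as $T\to\infty$, uniformly in $d$. Letting $K\to\infty$ proves (a).

For (b), write the transpose of the specified columns as $[Y\,|\,h]$, with $d=D-1$. Then $a$ is proportional to $(z,-1)$, and (4) gives

$$\|a\|_{\ell^\infty}^2\le(a_1^2+a_2^2+a_D^2)\max(1,R_3,\dots,R_d).$$

The first factor has mean $3/D$ by exchangeability. The second is $o(D)$ in probability, by uniform integrability and a union bound. $\square$

### 4.3. A Few Systems.

**Lemma 3.** *Fix $m$. The conclusions of Theorem 1 hold for $\Delta=m^{-1}\sum_{j=1}^m\Delta_{A_j}$, uniformly in $N$ and in the subsets $A_1,\dots,A_m$, which need not be distinct.*

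*Proof.* Write $X=[X'\,|\,X'']$, where $X'$ has $r$ columns. Consider the vectors supported on $A_j$ and orthogonal to the columns of $X''$. Let $U_j\in\mathbb R^{N\times r}$ be an orthonormal basis of this space, chosen as a function of $X''$. Put $G_j=U_j^TX'$ and $h_j=U_j^T\omega$. Since $U_j^TX=[G_j\,|\,0]$, we have

$$U_j^T\big|_{A_j}=G_j\cdot\big(\text{first $r$ rows of }X_{A_j}^{-1}\big). \tag{5}$$

In particular, the first $r$ coordinates of $\Delta$ form the vector $m^{-1}\sum_jG_j^{-1}h_j$.

A row of $X_{A_j}^{-1}$ has the form $a^T/\langle a,c\rangle$, where $c$ is a column of $X_{A_j}$ and $a$ is a unit normal to the others. By Lemmas 1 and 2(b), its largest entry in modulus tends to 0 in probability. The entries of $G_j$ have second moment 1. By (5), the largest entry in modulus of $U=[U_1|\cdots|U_m]$ also tends to 0 in probability, uniformly in $N$ and the subsets.

Conditioning on $X''$, it now suffices to treat deterministic sequences $U$ whose entries tend uniformly to 0. Pass to a subsequence along which $U^TU\to\Gamma$. By Lindeberg's central limit theorem, the $r+1$ columns of $U^T[X'\,|\,\omega]$ converge to independent $\mathcal N(0,\Gamma)$ vectors. The diagonal blocks of $\Gamma$ are identities, so the limiting $G_j$ are almost surely invertible. The continuous mapping theorem therefore applies to $m^{-1}\sum_jG_j^{-1}h_j$.

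The limit is rotation invariant, because all $G_j$ may be multiplied on the right by the same orthogonal matrix. Condition on columns $2,\dots,r$ of all $G_j$. The first coordinate of the limit is then

$$\frac1m\sum_{j=1}^m\frac{\langle \nu_j,h_j\rangle}{\langle \nu_j,c_j\rangle},$$

where $c_j$ is the first column of $G_j$ and $\nu_j$ is a unit normal to the others. This is standard Cauchy by the Pillai–Meng theorem. The limit thus has characteristic function $e^{-\|v\|}$, which is that of $(g_1,\dots,g_r)/|g_0|$. It does not depend on the subsequence.

We turn to the norm. The coordinates of $\Delta$ are exchangeable, because the columns of $X$ are. For fixed $T$ and $r$, it follows that

$$\mathbb E\Big(\frac1D\sum_{\ell=1}^D\min(\Delta(\ell)^2,T)\Big)^r=\mathbb E\prod_{\ell=1}^r\min(\Delta(\ell)^2,T)+O(1/D)\ \longrightarrow\ \mathbb E\Psi_T^r,$$

where $\Psi_T=\mathbb E[\min(g_1^2/g_0^2,T)\mid g_0]$. These variables are bounded, so the truncated average converges in law to $\Psi_T$. Moreover, $\Psi_T\uparrow1/g_0^2$ as $T\to\infty$. By convexity, the part removed by truncation satisfies

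$$\frac1D\sum_\ell(\Delta(\ell)^2-T)_+\le\frac1m\sum_{j=1}^m\frac1D\sum_\ell(\Delta_{A_j}(\ell)^2-T)_+ .$$

By Lemma 2(a), this tends to 0 in probability as $T\to\infty$, uniformly in $D$. Hence $\|\Delta\|^2/D$ converges in law to $1/g_0^2$.

The argument applies to every sequence of choices of $N$ and the subsets, which gives the uniformity. $\square$

### 4.4. Arbitrarily Many Ratios.

This is the main step. In the setting of (3), write $p_j=\langle a_j,x\rangle$ and $q_j=\langle a_j,\omega\rangle$. Draw indices $J_1,J_2,\dots$ independently from the weights $w$, independently of $(x,\omega)$. Set

$$S(z)=\sum_{j=1}^M w_j\frac{q_j}{p_j-zq_j},\qquad S_m(z)=\frac1m\sum_{s=1}^m\frac{q_{J_s}}{p_{J_s}-zq_{J_s}}.$$

For a fixed $\xi\ge0$, let $\varphi(z)=\mathbb Ee^{i\xi S(z)}$ and $\varphi_m(z)=\mathbb Ee^{i\xi S_m(z)}$.

**Lemma 4.** *Let $x$ have independent coordinates with Fisher information at most $I$. Let $\omega$ be independent of $x$, with $\mathbb E\omega\omega^T=\mathrm{Id}$. Put $\eta_m=I^{-1/2}m^{-5/6}$. For every $m\ge1$,*

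$$\max\big(|\varphi(0)-\varphi_m(0)|,\ |\varphi(0)-\varphi(i\eta_m)|\big)\le50\,(1+I\xi^2)\,m^{-1/6}.$$

Nothing is assumed about the means or variances of $x$, or about the unit vectors $a_j$.

*Proof.* Almost surely no $p_j$ vanishes. Each summand is a rational function of $z$ with at most one pole, which is real, and

$$\operatorname{Im}\frac{q}{p-zq}=\frac{q^2\operatorname{Im}z}{|p-zq|^2}.$$

Thus $e^{i\xi S(z)}$ and $e^{i\xi S_m(z)}$ are holomorphic and bounded by 1 in the upper half-plane.

*Moving the sample off the real axis.* Condition on $J_1,\dots,J_m$, and let $P$ project onto the span of $a_{J_1},\dots,a_{J_m}$. For real $t$, we obtain $S_m(t)$ from $S_m(0)$ by replacing $x$ with $x-tP\omega$. Also $\mathbb E\|P\omega\|^2=\operatorname{tr}P\le m$. Applying Lemma 1(a) conditionally on $\omega$ gives

$$|\varphi_m(t)-\varphi_m(0)|\le\min\big(2,|t|\sqrt{Im}\big)\le\sqrt{2|t|}\,(Im)^{1/4}.$$

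By the Poisson formula for bounded holomorphic functions, $\varphi_m(i\eta)=\mathbb E\varphi_m(\eta\mathsf C)$ for $\eta>0$, where $\mathsf C$ is standard Cauchy. Since $\mathbb E|\mathsf C|^{1/2}=\sqrt2$, we get

$$|\varphi_m(i\eta)-\varphi_m(0)|\le2(\eta^2Im)^{1/4}. \tag{6}$$

*Comparing the sample with the full sum.* Given $(x,\omega)$, the variable $S_m(i\eta)$ is the mean of $m$ independent variables with expectation $S(i\eta)$. The second derivative of $\zeta\mapsto e^{i\xi\zeta}$ has modulus at most $\xi^2$ in the closed upper half-plane. Expand this function around $S(i\eta)$. The linear term has conditional mean zero, so

$$|\varphi_m(i\eta)-\varphi(i\eta)|\le\frac{\xi^2}{2m}\sum_jw_j\,\mathbb E\frac{q_j^2}{p_j^2+\eta^2q_j^2}.$$

The variable $p_j$ is independent of $q_j$ and has density at most $\sqrt I/2$. Furthermore, $\int q^2(p^2+\eta^2q^2)^{-1}dp=\pi|q|/\eta$ and $\mathbb E|q_j|\le1$. The right side is therefore at most $\xi^2\sqrt I/(m\eta)$. Together with (6), this yields

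$$|\varphi_m(0)-\varphi(i\eta)|\le2(\eta^2Im)^{1/4}+\frac{\xi^2\sqrt I}{m\eta}\qquad(m\ge1,\ \eta>0). \tag{7}$$

*Doubling.* Apply (7) to the sample sizes $m$ and $2m$, both with $\eta=\eta_m$. We obtain

$$|\varphi_m(0)-\varphi_{2m}(0)|\le\big(2+2^{5/4}+\tfrac32I\xi^2\big)m^{-1/6}\le5(1+I\xi^2)m^{-1/6}.$$

Given $(x,\omega)$, there are finitely many ratios and all are finite. The law of large numbers shows that $\varphi_m(0)\to\varphi(0)$ as $m\to\infty$. We may therefore sum the last inequality over $m,2m,4m,\dots$. Since $5/(1-2^{-1/6})<46$,

$$|\varphi(0)-\varphi_m(0)|\le46(1+I\xi^2)m^{-1/6}.$$

One more application of (7), with $\eta=\eta_m$, gives the bound on $|\varphi(0)-\varphi(i\eta_m)|$. $\square$

We now apply Lemma 4 to (1), conditionally on $X^\perp$. The rows of $X$ are independent, so the coordinates of $x=Xu$ remain independent under this conditioning. The conditional density of $x_b$ is proportional to $e^{-W_b(s)}$, where

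$$W_b(s)=\sum_\ell V(X^\perp_{b\ell}+su_\ell),\qquad W_b''\le L\sum_\ell u_\ell^2=L.$$

By Lemma 1(b), we may take $I=L$. Let $\Delta^{(m)}$ be the average of $\Delta_A$ over $m$ subsets drawn independently from $w$. Writing $v=\xi u$, we conclude that

$$\big|\mathbb Ee^{i\langle v,\Delta\rangle}-\mathbb Ee^{i\langle v,\Delta^{(m)}\rangle}\big|\le50\,(1+L\|v\|^2)\,m^{-1/6}\qquad(v\in\mathbb R^D), \tag{8}$$

for all $D$, all $N\ge D$ and all weights.

### 4.5. Conclusion.

*Proof of Theorem 1.* For fixed $m$, the uniformity in Lemma 3 shows that $\Delta^{(m)}$ has both of the asserted limits. In (8), fix $v$ supported on the first $r$ coordinates, let $D\to\infty$, and then let $m\to\infty$. This proves the statement about coordinates.

Next, average (8) over $v\sim\mathcal N(0,s^2\mathrm{Id}/D)$. This gives

$$\Big|\mathbb Ee^{-s^2\|\Delta\|^2/(2D)}-\mathbb Ee^{-s^2\|\Delta^{(m)}\|^2/(2D)}\Big|\le50(1+Ls^2)m^{-1/6}.$$

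Taking limits in the same order, the Laplace transform of $\|\Delta\|^2/D$ converges to that of $1/g_0^2$. $\square$

*Proof of Theorem 2.* Let $\psi(t)=\mathbb Ee^{it\langle u,\Delta_A\rangle}$. As $N\to\infty$, the $m$ random subsets are pairwise disjoint with probability tending to 1. For $\xi>0$, (8) therefore implies

$$\limsup_{N\to\infty}\big|\mathbb Ee^{i\xi\langle u,\Delta\rangle}-\psi(\xi/m)^m\big|\le50(1+L\xi^2)m^{-1/6}.$$

It remains to show that $(1-\psi(t))/t\to\gamma(u)$ as $t\downarrow0$.

Given $X^\perp$, the numerator $q=\langle a_A,\omega\rangle$ is independent of the denominator and has mean 0 and variance 1. Let $\kappa$ be its conditional characteristic function. A change of variables gives

$$\frac{1-\psi(t)}t=\mathbb E\int_{\mathbb R}\big(1-\kappa(1/s)\big)f_A(ts)\,ds.$$

Here $|1-\kappa(1/s)|\le\min(2,s^{-2})$, and $f_A$ is continuous and at most $\sqrt L/2$. By dominated convergence, we may replace $f_A(ts)$ by $f_A(0)$ in the limit. The imaginary part of the integrand is then odd and integrates to zero. The real part gives $\gamma(u)$, because $\int(1-\cos(q/s))\,ds=\pi|q|$. Finally, $f_A$ is a convolution of positive densities, so $\gamma(u)>0$. $\square$

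*Proof of Theorem 3.* By conjugation we may assume $\xi\ge0$. Implicit constants depend only on $I$ and $\beta$. The Cramér–Rao inequality gives $I\ge1$, so Lemmas 1 and 4 apply to standard Gaussian vectors with the same $I$.

Put $\eta=\eta_m\le1$ and $\delta=\eta m^{-1/6}$, and define

$$h(p,q)=\frac{q(p+i\eta q)}{p^2+\eta^2q^2+\delta^2},\qquad T=\sum_jw_jh(p_j,q_j).$$

Then $\operatorname{Im}T\ge0$, and

$$\Big|h(p,q)-\frac q{p-i\eta q}\Big|\le\frac1\eta\cdot\frac{\delta^2}{p^2+\delta^2}.$$

The density bound in Lemma 1(a) yields $\mathbb E|T-S(i\eta)|\lesssim\delta/\eta=m^{-1/6}$. Combining this with Lemma 4, we find

$$|\mathbb Ee^{i\xi S}-\mathbb Ee^{i\xi T}|\lesssim(1+\xi)^2m^{-1/6}. \tag{9}$$

This holds both for $(x,\omega)$ and for a pair of independent standard Gaussian vectors.

We have $h(p,q)=\eta^{-1}H(p/\delta,\eta q/\delta)$, where $H(s,t)=t(s+it)/(1+s^2+t^2)$ has bounded derivatives of every order. For $k=1,2,3$, the derivatives of $h$ of order $k$ are thus $O((\eta\delta)^{-k})$.

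Let $\partial$ denote differentiation in $x_b$ or in $\omega_b$, and put $\varepsilon_b=\sum_jw_j|a_j(b)|^3$. Jensen's inequality gives $|\partial^kT|\lesssim(\eta\delta)^{-k}\varepsilon_b^{k/3}$. Since $|e^{i\xi T}|\le1$, the chain rule yields

$$|\partial^3e^{i\xi T}|\lesssim(1+\xi)^3(\eta\delta)^{-3}\varepsilon_b\lesssim(1+\xi)^3m^{11/2}\varepsilon_b.$$

Following Lindeberg, replace the $2N$ coordinates by standard Gaussians one at a time. The first two moments agree and $\sum_b\varepsilon_b=\varepsilon$. By Taylor's formula, $\mathbb Ee^{i\xi T}$ changes in total by $O((1+\xi)^3m^{11/2}\varepsilon)$.

In the Gaussian case, $\mathbb Ee^{i\xi S}=e^{-\xi}$ by the Pillai–Meng theorem. Using (9) twice, we arrive at

$$|\mathbb Ee^{i\xi S}-e^{-\xi}|\lesssim(1+\xi)^3\big(m^{-1/6}+m^{11/2}\varepsilon\big).$$

The choice $m=\lceil\varepsilon^{-3/17}\rceil$ completes the proof. $\square$

## References

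[1] O. Lindenbaum and S. Steinerberger, Randomly aggregated least squares for support recovery, *Signal Processing* 180 (2021), 107858.

[2] D. LeJeune, H. Javadi and R. Baraniuk, The implicit regularization of ordinary least squares ensembles, arXiv:1910.04743.

[3] P. Patil, J.-H. Du and A. K. Kuchibhotla, Bagging in overparameterized learning: risk characterization and risk monotonization, arXiv:2210.11445.

[4] J.-H. Du, P. Patil and A. K. Kuchibhotla, Subsample ridge ensembles: equivalences and generalized cross-validation, *ICML* 2023.

[5] P. Patil and J.-H. Du, Generalized equivalences between subsampling and ridge regularization, arXiv:2305.18496.

[6] V. L. Girko, *Theory of Random Determinants*, Kluwer, 1990.

[7] H. Nguyen and V. Vu, Normal vector of a random hyperplane, *Int. Math. Res. Not.* (2018).

[8] M. Drton and H. Xiao, Wald tests of singular hypotheses, *Bernoulli* 22 (2016), 38–59.

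[9] N. Pillai and X.-L. Meng, An unexpected encounter with Cauchy and Lévy, *Ann. Statist.* 44 (2016).

[10] N. Pillai, Ratios and Cauchy distribution, arXiv:1602.08181.

[11] T. Liu, Universal Beta incidence angles: Cauchy rigidity and infinite arrangements, arXiv:2609.00603.

[12] Y. Liu and S. Wang, Adaptive Cauchy inference from invariant information, arXiv:2610.16789.

[13] Y. Liu and J. Xie, Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures, arXiv:1808.09011.

[14] E. Pitman and E. Williams, Cauchy-distributed functions of Cauchy variates, *Ann. Math. Statist.* 38 (1967), 916–918.

[15] M. Aizenman and S. Warzel, On the ubiquity of the Cauchy distribution in spectral problems, *Probab. Theory Related Fields* 163 (2015).

[16] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

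[17] T. Tao and V. Vu, Random matrices: the distribution of the smallest singular values, *Geom. Funct. Anal.* 20 (2010).
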